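\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\En}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Private Is the Released Model?\\ A Tight Analysis of the Normalization Leak in DP-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implementations of Differentially Private Stochastic Gradient Descent (DP-SGD) divide the noisy gradient sum by the expected batch size. Under add/remove adjacency, the noise scale then depends on the private dataset size $N$. Wang, Cui, Cui and Yuan showed that this leaks membership, and that the leak grows with the model dimension $n$. Over $T$ rounds its Gaussian privacy parameter is about $\sqrt{2nT}/N$, which makes composition-based guarantees vacuous for large models. Often only the final model is released, but for general losses hiding the iterates is known not to improve the standard analysis of DP-SGD.

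We prove that hiding the iterates does reduce the normalization leak, for every loss function. With a constant learning rate, the factor $T$ is replaced by
\[
H_T=1+\frac13+\frac15+\dots+\frac1{2T-1}\approx\frac12\log T,
\]
at the price of a dimension-free term of the order of the usual DP-SGD leakage. No convexity, smoothness or bounded domain is assumed. The factor $H_T$ is exact: a matching attack identifies the limiting worst-case trade-off function, and we give the corresponding factor for general linear optimizers. For large batches we also determine the worst-case leakage of the final model up to absolute constants. Finally, we show that under the floor-based normalization of Opacus the final model alone can lose all privacy amplification by subsampling.
\end{abstract}

\section{Introduction}

DP-SGD~\cite{abadi} is the standard method for training models with differential privacy (DP). Its users want a guarantee for the model that they publish, as produced by the code that they run.

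\medskip\noindent\textbf{DP-SGD and its normalization.}
Each round samples every record with probability $q$, sums the clipped gradients, and adds Gaussian noise with multiplier $\sigma$. Privacy accountants analyze this Subsampled Gaussian Mechanism (SGM). For $\sigma\ge1$, its leakage over $T$ rounds is governed by $\mu_0=q\sqrt T/\sigma$. Implementations then divide the noisy sum by $Nq$ or, in recent versions of Opacus~\cite{opacus}, by $\lfloor Nq\rfloor$. Following Wang et al.~\cite{wang}, we call these mechanisms EASGM and FEASGM. Neighboring datasets have different sizes, so the division is not post-processing~\cite{lebeda,cebere}.

\medskip\noindent\textbf{The normalization leak.}
Wang et al.~\cite{wang} observed that every coordinate of every update carries a sample of the noise scale. For EASGM, these $nT$ samples distinguish $N$ from $N+1$ with Gaussian privacy parameter about $\sqrt{2nT}/N$. This happens even if all gradients vanish, so no analysis of the full sequence of updates can avoid it. With $N=50{,}000$, $n=10^8$ and $T=10^4$, it forces $\epsilon>399$.

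\medskip\noindent\textbf{The final model.}
Future runs can use a public normalizer. For a model trained with the existing rule, the question is how much of the leak survives in the released weights. Known results suggest that all of it might. Privacy amplification by iteration requires structure such as convexity or a bounded domain~\cite{fmtt,cys,at,ad}. For unnormalized DP-SGD, Annamalai~\cite{annamalai} constructed a loss that runs the optimal test during training and stores its value in the weights. The final model then leaks as much as all the iterates.

\medskip\noindent\textbf{Our contributions.}
We show that no loss can do the same for the normalization leak in high dimension. \textbf{The final model pays the dimension-dependent leak about $\frac12\log T$ times rather than $T$ times, and this count is exact.}

The reason is that measuring the noise of one round requires comparing two consecutive iterates. A gradient sees only the current iterate, and clipping limits how much it can write into the model for later use. It can afford to record the distance of each iterate from the initialization. These $T$ distances are strongly correlated and are worth $H_T$ independent measurements. The main work is to prove that all other strategies together add only a dimension-free term. Our results are as follows.

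\medskip\noindent\textbf{A guarantee for arbitrary losses.}
We prove explicit R\'enyi, $(\epsilon,\delta)$ and $f$-DP bounds for the effect of the normalizer on the final model (Theorems~\ref{thm:scale} and~\ref{thm:guarantee}). The $(\epsilon,\delta)$ bound is added to the output of any SGM accountant. In the example above, with $q=0.02$ and $\sigma=10$, it adds less than $9.5$ to $\epsilon$.

\medskip\noindent\textbf{The exact number of rounds that count.}
For an optimizer that is linear in the noisy gradients, with matrix $A$, we define a computable number $H(A)$. It equals $H_T$ for SGD with a constant learning rate. We prove that $H(A)$ takes the place of $T$ in the limiting worst-case trade-off function (Theorem~\ref{thm:exact}).

\medskip\noindent\textbf{Tight rates, and a separation between the two normalizers.}
For large batches, the worst-case squared Hellinger distance between neighboring EASGM models is
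\[
\Theta\Bigl(\min\Bigl\{1,\ \frac{Tq^2}{\sigma^2}+\frac{n\log T}{N^2}\Bigr\}\Bigr).
\]
For FEASGM in high dimension, at dataset sizes where the floor jumps, the first term becomes $T/\sigma^2$. This is the leakage of training without any subsampling (Theorem~\ref{thm:rates}).

\section{Preliminary}

\begin{table}[t]
\centering\small
\caption{Main symbols.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$D,\ D'$ & Neighboring datasets, $|D|=N$ and $D'=D\cup\{d'\}$\\
$n,\ T$ & Model dimension and number of rounds\\
$q,\ C,\ \sigma$ & Sampling ratio, clipping bound and noise multiplier\\
$K,\ K',\ \rho$ & Normalizers used on $D$ and $D'$, and $\rho=|\log(K'/K)|$\\
$\mu_0,\ \beta$ & $q\sqrt T/\sigma$ and $Nq/\sigma$\\
$A,\ a_t$ & Matrix of the optimizer and its $t$-th row, written as a column vector\\
$|\cdot|,\ \|\cdot\|,\ \|\cdot\|_F$ & Euclidean, operator and Frobenius norms\\
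$\lesssim,\ \asymp$ & Inequality and equality up to absolute constants\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Differential Privacy}

Two distributions $P,Q$ are \emph{$(\epsilon,\delta)$-indistinguishable} if $P(O)\le e^\epsilon Q(O)+\delta$ and $Q(O)\le e^\epsilon P(O)+\delta$ for every event $O$. A mechanism is $(\epsilon,\delta)$-DP if this holds for its outputs on all neighboring datasets.

\begin{definition}[Trade-off function~\cite{drs}]
$\mathsf T(P,Q)(\alpha)$ is the least Type~II error of a test of $P$ against $Q$ with Type~I error at most $\alpha$. For $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$ it equals $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$. We set $G_\mu(\alpha)=0$ for $\alpha\ge1$, which keeps $G_\mu$ convex and nonincreasing.
\end{definition}

We write $D_\lambda$ for the R\'enyi divergence, with $D_1=\KL$. If $\lambda>1$ and $D_\lambda(P\|Q)\le\epsilon$, then $P(O)\le e^{\epsilon+\log(1/\delta)/(\lambda-1)}Q(O)+\delta$ for every $O$~\cite{mironov}. The Hellinger distance $\Hel(P,Q)$ is the $L^2$ distance between the square roots of the densities. It satisfies $\Hel^2\le\min\{\KL,2\,\mathrm{TV}\}$.

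\subsection{Normalized DP-SGD}

\begin{definition}[Final model]
An \emph{optimizer} is an invertible lower triangular matrix $A\in\R^{T\times T}$. Given a normalizer $K>0$ and a public $x_0\in\R^n$, let
\[
\hat g_t=\frac1K\Bigl(\sum_{d\in B_t}\bar g_t(x_{t-1},d)+\sigma CZ_t\Bigr),\qquad x_t=x_0-\sum_{s\le t}A_{ts}\hat g_s .
\]
Here the $B_t$ are independent Poisson samples of the dataset with ratio $q$, and the $Z_t$ are independent $\mathcal N(0,I_n)$ vectors. The clipped gradients $\bar g_t$ are arbitrary measurable maps with $|\bar g_t|\le C$. We write $\M_K(D)$ for the law of $x_T$.
\end{definition}

We compare $\M_K(D)$ with $\M_{K'}(D')$; Table~\ref{tab:notation} lists the symbols. EASGM has $K=Nq$ and $K'=(N+1)q$, so $\rho=\log(1+1/N)$. FEASGM rounds both numbers down. Then $\rho=0$ unless $\lfloor(N+1)q\rfloor\ne\lfloor Nq\rfloor$. At such a \emph{jump}, $\rho=\log(1+1/\lfloor Nq\rfloor)$.

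\emph{Plain SGD} with learning rates $\eta_t>0$ has $A_{ts}=\eta_s$ for $s\le t$, and we put $V_t=\sum_{s\le t}\eta_s^2$. \emph{Momentum} $\mathfrak m\in[0,1)$ with a constant learning rate $\eta$ has $A_{ts}=\eta(1+\mathfrak m+\dots+\mathfrak m^{t-s})$.

\begin{definition}[Effective number of rounds]
Let $\Xi_{st}=\ip{a_s}{a_t}^2/(|a_s|^2|a_t|^2)$. This matrix is positive definite by the Schur product theorem. We define
\[
H(A)=\mathbf 1^\top\Xi^{-1}\mathbf 1 .
\]
\end{definition}

The quantity $\mathbf 1^\top\Xi^{-1}\mathbf 1$ is known in geometry as the magnitude of $\Xi$~\cite{leinster}. For plain SGD, Lemma~\ref{lem:cert} gives
\begin{equation}\label{eq:H}
H(A)=\sum_{t=1}^T\frac{\eta_t^2}{V_{t-1}+V_t}=1+\sum_{t=2}^T\tanh\Bigl(\frac12\log\frac{V_t}{V_{t-1}}\Bigr)\le1+\frac12\log\frac{V_T}{V_1}.
\end{equation}
A constant learning rate gives $H(A)=H_T$.

\subsection{Tools for the Privacy Analysis}

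We use the following known results.

\begin{property}[Donsker--Varadhan; see~\cite{blm}]\label{p:dv}
$\E_QF\le\KL(Q\|P)+\log\E_Pe^F$.
\end{property}

\begin{property}\label{p:mean}
Let $(\mathcal F_j)$ be a filtration. Suppose that under $P$ each $g_j$ is a standard Gaussian vector, independent of $\mathcal F_j$ and $\mathcal F_{j+1}$-measurable. Then $\sum_j\E_Q|\E_Q[g_j\mid\mathcal F_j]|^2\le2\KL(Q\|P)$ for every $Q$.
\end{property}

To see this, put $m_j=\E_Q[g_j\mid\mathcal F_j]$ and apply Property~\ref{p:dv} to $F=\sum_j(\ip{m_j}{g_j}-|m_j|^2/2)$, for which $\E_Pe^F=1$.

\begin{property}[\cite{lm,blm}]\label{p:lm}
Let $\Gamma=\sum_i\lambda_i(g_i^2-1)$ with independent standard normal $g_i$. Then $\log\E e^{s\Gamma}\le s^2\sum_i\lambda_i^2/(1-2|s|\max_i|\lambda_i|)$ whenever the denominator is positive. Each of the events $\chi^2_m\le m-2\sqrt{mx}$ and $\chi_m^2\ge m+2\sqrt{mx}+2x$ has probability at most $e^{-x}$.
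\end{property}

\begin{property}[Stein's bound; see~\cite{np}]\label{p:stein}
Let $X$ have mean $0$ and variance $1$. Suppose that a random variable $\Theta$ satisfies $\E[Xf(X)]=\E[\Theta f'(X)]$ for all Lipschitz $C^1$ functions $f$. Then $|\E h(X)-\E h(\mathcal N(0,1))|\le\E|\Theta-1|$ for every $1$-Lipschitz $h$.
\end{property}

\begin{property}[Gebelein; see~\cite{janson}]\label{p:geb}
If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $cI$, then any two square-integrable functions of $g$ and of $g'$ have correlation at most $|c|$.
\end{property}

\begin{property}[Alberti~\cite{alberti}]\label{p:alberti}
Let $u$ be a Borel vector field on an open ball in $\R^n$, $n\ge2$. There are $C^1$ functions on the ball whose gradients equal $u$ outside sets of arbitrarily small Lebesgue measure.
\end{property}

\section{Privacy Analysis of the Final Model}

\noindent\textbf{Analytical setting.}
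We first fix the dataset and the batches, and vary only the normalizer. Put $X_t=K(x_0-x_t)/(\sigma C)$. A run with normalizer $Ke^{-\theta}$ becomes
\begin{equation}\label{eq:chain}
X_0=0,\qquad X_t=e^\theta\sum_{s\le t}A_{ts}\bigl(b_s(X_{s-1})+Z_s\bigr),
\end{equation}
where the measurable maps $b_s$ do not depend on $\theta$ and satisfy $|b_s|\le|B_s|/\sigma$. Let $P_\theta$ be the law of $X_T$, and let $\En=\sum_t\sup_x|b_t(x)|^2$.

For a square matrix $\Omega$ and a sequence $Z$ of vectors in $\R^n$, write
\[
\Gamma_\Omega(Z)=\sum_{s,t}\Omega_{st}\ip{Z_s}{Z_t}-n\operatorname{tr}\Omega .
\]
The updates $e^\theta(b_t+Z_t)$ determine the path and are conditionally Gaussian. Differentiating their joint density gives, for bounded measurable $\phi$,
\begin{equation}\label{eq:score}
\frac{d}{d\theta}\E\,\phi(X_T)=\E[\phi(X_T)S],\qquad S=\Gamma_I(Z)+\sum_t\ip{b_t(X_{t-1})}{Z_t}.
\end{equation}
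Differentiation under the integral is valid because the $b_t$ are bounded.

The score $S$ has variance at least $2nT$, which is the leak found in~\cite{wang}. We will replace $\Gamma_I$ by a quadratic form $\Gamma_R$ of much smaller variance. The next definition describes the replacements that we can justify.

\begin{definition}[Certificate]\label{def:cert}
Choose $k\ge2$ and positive numbers $\eta_1,\dots,\eta_T$. Let $M$ be the invertible lower triangular matrix with $A_{ts}=\sum_{i\le t}\eta_iM_{is}$. Split $\{1,\dots,kT\}$ into $T$ consecutive blocks of length $k$, and set $\tau_j=\eta_t/\sqrt k$ for $j$ in block $t$. For independent $\zeta_j\sim\mathcal N(0,I_n)$, let $Y_t$ be $k^{-1/2}$ times the sum of the $\zeta_j$ in block $t$.

A \emph{certificate} consists of these choices, a symmetric $R\in\R^{T\times T}$, and a strictly lower triangular $\Lambda\in\R^{kT\times kT}$ such that, for every $n$,
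\[
\Lambda\tau=0,\qquad\E[\Gamma_\Lambda(\zeta)\mid Y]=\Gamma_{M(I-R)M^\top}(Y).
\]
Its \emph{cost} is $c_0=\frac32\|M^{-1}\|^2\|\Lambda\|$.
\end{definition}

\begin{lemma}\label{lem:key}
Let $P$ be the law of the run~\eqref{eq:chain} at any $\theta$. Let $\phi\ge0$ be bounded with $\E\phi(X_T)>0$, and let $Q$ have density $\phi(X_T)/\E\phi(X_T)$ with respect to $P$. Put $\kappa=\KL(Q\|P)$. Then every certificate satisfies
\[
\bigl|\E_Q[S-\Gamma_R(Z)]\bigr|\le(1+\sqrt3\,c_0)\sqrt{2\kappa\En}+2c_0\kappa .
\]
The proof is in Appendix~\ref{app:key}.
\end{lemma}

The right side does not depend on $n$.

\begin{lemma}\label{lem:cert}
The following certificates exist.
\begin{enumerate}
\item For every optimizer, there is one with $\|R\|_F^2=H(A)$.
\item For plain SGD, Eq.~\eqref{eq:H} holds. For every $k\ge2$ there is a certificate with $\|R\|_F^2=H(A)$, $\|R\|\le2$ and $c_0\le\frac{3k}{2(k-1)}$.
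\item For momentum, let $\chi=\frac{1+\mathfrak m}{1-\mathfrak m}$. There is a certificate with $\|R\|_F^2\le\chi^4H_T$, $\|R\|\le2\chi^2$ and $c_0\le9\sqrt2\,\chi^2$.
\end{enumerate}
The proof is in Appendix~\ref{app:cert}.
\end{lemma}

\subsection{Analysis Roadmap}

\noindent\textbf{Step 1: Separate the normalizer from the data.}
We pass from $\M_K(D)$ to $\M_{K'}(D')$ by changing the dataset and the normalizer one at a time. The SGM guarantee covers the change of dataset. The change of normalizer is a change of $\theta$ in Eq.~\eqref{eq:chain}.

\medskip\noindent\textbf{Step 2: Remove the score that the final model cannot retain.}
We view training as a protocol in which gradients are noisy messages about a hidden random walk. The form $\Gamma_\Lambda$ pairs the forward increments of this walk with the innovations of its time reversal. The Markov property lets us replace each factor by a conditional mean. Relative entropy bounds these means, once forward and once backward in time. This proves Lemma~\ref{lem:key}.

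\medskip\noindent\textbf{Step 3: Integrate over $\theta$.}
What remains is $\Gamma_R(Z)$, which does not involve the loss and has variance $2n\|R\|_F^2$. Two differential inequalities turn this into R\'enyi and $f$-DP bounds.

\subsection{Privacy Guarantee of the Final Model}

The theorems use constants $\bar H,c_1,c_2$, which may be taken from any applicable row below.
\begin{center}
\begin{tabular}{lccc}
\toprule
Optimizer & $\bar H$ & $c_1$ & $c_2$\\
\midrule
Plain SGD, any learning rates & $H(A)$ & $3.6$ & $8$\\
Any optimizer $A$ & $H(A)$ & \multicolumn{2}{c}{finite, depending only on $A$}\\
Momentum, constant learning rate & $\chi^4H_T$ & $24\chi^2$ & $30\chi^2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Change of scale]\label{thm:scale}
Let $\rho=|\theta'-\theta|$ and $\nu=\rho\sqrt{2n\bar H}$. For all bounded measurable $b_1,\dots,b_T$, the following hold.
\begin{enumerate}
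\item For $1\le\lambda<1/(c_2\rho)$,
\[
D_\lambda(P_{\theta'}\|P_\theta)\le\frac{\lambda\,(\nu+c_1\rho\sqrt\En)^2}{2(1-c_2\lambda\rho)}.
\]
\item $\mathsf T(P_\theta,P_{\theta'})(\alpha)\ge G_\nu(\alpha+\gamma)-\gamma$ for all $\alpha$, where $\gamma=\frac\rho2(c_1\sqrt\En+c_2)$.
\end{enumerate}
The proof is in Appendix~\ref{app:scale}.
\end{theorem}

\begin{theorem}[Privacy guarantee]\label{thm:guarantee}
Let $\rho=|\log(K'/K)|$ and $\nu=\rho\sqrt{2n\bar H}$. For every loss and every neighboring pair with $|D|=N$, the following hold.
\begin{enumerate}
\item Suppose that $T$ adaptive rounds of SGM are $(\epsilon_0,\delta_0)$-DP. For $\delta_1\in(0,1)$ and $1<\lambda<1/(c_2\rho)$, put $\ell=\log(T/\delta_1)$ and
\begin{gather*}
\bar m=(N+1)q+\sqrt{2(N+1)q\ell}+\ell,\qquad \mu=\nu+\frac{c_1\rho\,\bar m\sqrt T}\sigma,\\
\epsilon_1=\frac{\lambda\mu^2}{2(1-c_2\lambda\rho)}+\frac{\log(1/\delta_1)}{\lambda-1}.
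\end{gather*}
Then $\M_K(D)$ and $\M_{K'}(D')$ are $(\epsilon_0+\epsilon_1,\ \delta_0+2e^{\epsilon_0}\delta_1)$-indistinguishable.
\item $\mathsf T(\M_K(D),\M_{K'}(D'))(\alpha)\ge G_\nu(\alpha+\gamma)-\gamma$ for all $\alpha$, where
\[
\gamma=\frac\rho2\Bigl(\frac{c_1(Nq+1)\sqrt T}\sigma+c_2\Bigr)+q\sqrt{T(e^{1/\sigma^2}-1)/2}.
\]
\end{enumerate}
The proof is in Appendix~\ref{app:guarantee}.
\end{theorem}

\subsection{Comparison with SGM and with Composition}

Consider EASGM with plain SGD, a constant learning rate and $Nq\gg\ell$. Theorem~\ref{thm:guarantee} charges the normalization as a Gaussian mechanism with parameter
\[
\mu\approx\frac{\sqrt{2nH_T}}N+3.6\,\mu_0 .
\]
This is $O(\mu_0)$ when $n\lesssim\beta^2T/\log T$. Composition requires $n\lesssim\beta^2$ for the same conclusion.

For example, take $N=50{,}000$, $n=10^8$, $T=10^4$, $q=0.02$, $\sigma=10$ and $\delta_1=10^{-6}$. Then $H_T<5.61$, $\bar m<1238$ and $\mu<1.562$. The choice $\lambda=4.4$ gives $\epsilon_1<9.5$.

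For comparison, suppose that all updates are released and all gradients vanish. The total squared norm of the rescaled updates is $\chi^2_{nT}$ on $D$ and $e^{-2\rho}\chi^2_{nT}$ on $D'$. On $D'$ it is at most $e^{-2\rho}nT$ with probability at least $1/2$. On $D$, Property~\ref{p:lm} bounds this probability by $\exp(-nT(1-e^{-2\rho})^2/4)<e^{-399.97}$. Every composition-based guarantee with $\delta\le0.1$ therefore has $\epsilon>399$.

\subsection{Takeaways}

By Eq.~\eqref{eq:H}, every nonincreasing learning-rate schedule has $H(A)\le1+\frac12\log T$. Any fixed momentum also preserves logarithmic growth.

Weight decay increases the effective number of rounds. After multiplying $x_t$ by $(1-\mathfrak w)^{-t}$, decay at rate $\mathfrak w$ per round is plain SGD with $\eta_t\propto(1-\mathfrak w)^{-t}$. Eq.~\eqref{eq:H} then gives
\[
1+(T-1)\tanh\log\frac1{1-\mathfrak w}\ \le\ H(A)\ \le\ 1+\frac12\log T+T\log\frac1{1-\mathfrak w}.
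\]
Decay erases old noise, so a fresh measurement of the noise scale becomes available about every $1/\mathfrak w$ rounds.

\section{Matching Attacks on the Final Model}

We now show that these guarantees are tight. Throughout this section $K'>K$.

\medskip\noindent\textbf{Distinguisher design.}
Let $D$ consist of $N$ records with a common loss, and let $d'$ have zero loss. As in~\cite{annamalai}, the shared records use their combined gradient to store a statistic in the model. If their rescaled gradient is a field $u$ with $|u|\le1$, then
\begin{equation}\label{eq:attack}
X_t=e^\theta\sum_{s\le t}A_{ts}\bigl(\beta\pi_su(X_{s-1})+Z_s\bigr),\qquad\pi_s=\frac{|B_s\cap D|}{Nq},
\end{equation}
with $\theta=0$ on $D$ and $\theta=-\rho$ on $D'$. One coordinate serves as a clock and one as a register. The field measures the squared norm of the other coordinates and adds a multiple of it to the register. The field itself need not be a gradient.

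\begin{lemma}\label{lem:loss}
Let $n\ge2$, and let $u$ be a Borel field with $|u|\le1$. There is a time-independent $C^1$ loss whose rescaled final models on $D$ and $D'$ are arbitrarily close in total variation to those of Eq.~\eqref{eq:attack}. The proof is in Appendix~\ref{app:loss}.
\end{lemma}

Below, the worst case is taken over all losses and all neighboring pairs with $|D|=N$. Both theorems remain true if only time-independent $C^1$ losses are allowed. The first isolates the normalization leak by letting the SGM leakage vanish.

\begin{theorem}[Exact leakage]\label{thm:exact}
Fix $\sigma$, $T$ and an optimizer $A$ whose last row has no zero entry. Consider EASGM with $q\to0$, $Nq\to\infty$ and $\sqrt{2n}/N\to\nu_1\in(0,\infty)$. For every $\alpha\in(0,1)$,
\[
\inf\ \mathsf T\bigl(\M_K(D),\M_{K'}(D')\bigr)(\alpha)\ \longrightarrow\ G_{\nu_1\sqrt{H(A)}}(\alpha).
\]
The proof is in Appendix~\ref{app:exact}.
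\end{theorem}

In this regime the SGM accountant reports perfect privacy. The full sequence of updates has limiting trade-off function $G_{\nu_1\sqrt T}$ already for the zero loss. The second theorem is non-asymptotic.

\begin{theorem}[Tight rates]\label{thm:rates}
There is an absolute constant $c_*$ with the following property. Consider plain SGD with a constant learning rate, $\sigma\ge1$, $n,T\ge3$ and $\beta\ge c_*\log(NT)$. Let $\Hel_*$ be the worst-case Hellinger distance between $\M_K(D)$ and $\M_{K'}(D')$.
\begin{enumerate}
\item For EASGM, $\ \Hel_*^2\asymp\min\{1,\ Tq^2/\sigma^2+n\log T/N^2\}$.
\item For FEASGM at a jump and $n\ge\beta^2$, $\ \Hel_*^2\asymp\min\{1,\ T/\sigma^2+n\log T/(Nq)^2\}$.
\item For FEASGM at a jump, some loss and neighboring pair admit a test on the final model whose two errors are both $O\bigl(\sigma^2/T+(Nq)^2/(nT)\bigr)$.
\end{enumerate}
The proof is in Appendix~\ref{app:rates}.
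\end{theorem}

Suppose that $T\gg\sigma^2$ and $nT\gg(Nq)^2$. By the last item, an FEASGM model can then reveal membership almost perfectly, however small the reported value of $\mu_0$ is.

\section{Related Work}

\noindent\textbf{Normalization in DP-SGD.}
Lebeda et al.~\cite{lebeda} noted that using the expected batch size conflicts with add/remove adjacency, and Cebere et al.~\cite{cebere} detected a resulting violation in Opacus. Wang et al.~\cite{wang} discovered the dependence on the dimension and audited it. Their multi-round bounds compose $T(n-1)$ one-dimensional scale tests and concern the full sequence of updates. They also study division by the sampled batch size, which we do not treat. Feldman et al.~\cite{fmt} study the related problem of observable batch sizes.

\medskip\noindent\textbf{Hidden-state privacy.}
Privacy amplification by iteration was introduced by Feldman et al.~\cite{fmtt}. It was extended to long runs for convex losses~\cite{cys,at} and to non-convex losses on bounded domains~\cite{ad}. These analyses compare runs with the same noise scale. Our theorems are consistent with the impossibility result of Annamalai~\cite{annamalai}. The SGM leak lies in one direction per round and can be stored, whereas the normalization leak is spread over all $n$ directions.

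\medskip\noindent\textbf{Sources of the techniques.}
The control of time-reversed drifts by relative entropy is due to F\"ollmer~\cite{follmer}. Bogachev, R\"ockner and Shaposhnikov~\cite{brs} bounded the relative entropy between marginals of diffusions with different noise coefficients through the spatial score. Ren and Wang~\cite{rw} removed the short-time singularity of that bound and proved a logarithmic estimate for the integrated Fisher information. They work in continuous time, with constants that depend on the dimension and the horizon.

Hadar et al.~\cite{hlps} showed that what two parties learn about a Gaussian correlation is limited by their communication, regardless of the dimension. Lemma~\ref{lem:key} is a statement in the same spirit for $T$ parties who observe a random walk. The variation of the exponent in our R\'enyi bound follows Gross~\cite{gross}.

\section{Conclusion and Limitations}

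We determined how much of the normalization leak of DP-SGD can survive in the final model. For EASGM with a constant learning rate, the dimension-dependent leak accumulates over $H_T\approx\frac12\log T$ effective rounds, whatever the loss. For FEASGM at a jump, hiding the iterates does not restore the SGM guarantee even up to constants. A public normalizer remains the right choice for new training runs. The analysis has three limitations.

\medskip\noindent\textbf{Dimension-free constants.}
The coefficient $H(A)$ is exact, but we do not claim that $c_1=3.6$ is optimal. The explicit constants for momentum are too large for numerical use when $\mathfrak m$ is close to one.

\medskip\noindent\textbf{Scope of the mechanism.}
As in~\cite{wang}, the guarantees concern neighboring sizes $N$ and $N+1$, with the same $q$, $\sigma$ and $T$ on both datasets. Projections, nonlinear optimizers and released checkpoints are not covered.

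\medskip\noindent\textbf{Worst-case losses.}
The attacks use designed losses with no quantitative smoothness bound. They show what a guarantee for all losses must allow. A particular network may leak less.

\appendix
\section{Proofs}

We use the weighted Helmert basis. For $\tau\in\R^J$ with positive entries, let $v_j=\sum_{i\le j}\tau_i^2$ and
\begin{equation}\label{eq:helmert}
o_j=\frac{v_{j-1}e_j-\tau_j\sum_{i<j}\tau_ie_i}{\sqrt{v_{j-1}v_j}},\qquad2\le j\le J .
\end{equation}
For each $j$, the vectors $o_2,\dots,o_j$ are an orthonormal basis of the vectors that are supported on $\{1,\dots,j\}$ and orthogonal to $\tau$. Matrices act on sequences of vectors through the time index.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Replacing $b_t(x)$ by $b_t(e^\theta x)$ and $\phi(x)$ by $\phi(e^\theta x)$, we may assume $\theta=0$. Write $b_t$ for $b_t(X_{t-1})$, and let $J=kT$. Property~\ref{p:mean} and Cauchy--Schwarz give
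\begin{equation}\label{eq:bZ}
\Bigl|\E_Q\sum_t\ip{b_t}{Z_t}\Bigr|\le\sqrt{2\kappa\En}.
\end{equation}
It remains to bound $\E_Q\Gamma_{I-R}(Z)$.

\medskip\noindent\textbf{Step 1: Splitting the noise.}
Let $r^2=\frac23\|M^{-1}\|^{-2}$. Take $\zeta$ and $Y$ as in Definition~\ref{def:cert}. Independently, take standard Gaussian vectors $\xi_1,\dots,\xi_T$ and a centered Gaussian sequence $\Pi$ with covariance $(\frac23I-r^2M^{-1}M^{-\top})\otimes I_n$. This matrix is positive semidefinite by the choice of $r$. The sequence
\[
Z=\xi/\sqrt3+rM^{-1}Y+\Pi
\]
is standard Gaussian, and we use it to drive the run. We regard $P$ and $Q$ as laws on this larger space, which does not change $\kappa$.

Given $Z$, the sequence $Y$ has mean $rM^{-\top}Z$ and a deterministic covariance. Hence $\E[\Gamma_\Omega(Y)\mid Z]=r^2\Gamma_{M^{-1}\Omega M^{-\top}}(Z)$ for every $\Omega$; the constant terms agree because both sides have mean zero. The certificate therefore gives $\E[\Gamma_\Lambda(\zeta)\mid Z]=r^2\Gamma_{I-R}(Z)$. Since $dQ/dP$ is a function of $Z$,
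\begin{equation}\label{eq:lift}
\E_Q\Gamma_{I-R}(Z)=r^{-2}\,\E_Q\Gamma_\Lambda(\zeta).
\end{equation}

Define the messages $U_t=b_t+\xi_t/\sqrt3$ and the walk $W_j=\sum_{i\le j}\tau_i\zeta_i$. Since $(AM^{-1}Y)_t=\sum_{s\le t}\eta_sY_s=W_{kt}$, we have
\begin{equation}\label{eq:state}
X_t=\bigl(A(U+\Pi)\bigr)_t+rW_{kt}.
\end{equation}

\medskip\noindent\textbf{Step 2: A reference law.}
The variables $(\Pi,U,\zeta)$ determine $(\Pi,\xi,\zeta)$, and conversely. Let $P^\circ$ be the law under which $\Pi$ and $\zeta$ are as above, while the $U_t$ are independent $\mathcal N(0,I_n/3)$ vectors, independent of $(\Pi,\zeta)$. Then
\[
\log\frac{dP}{dP^\circ}=\sum_t\Bigl(3\ip{U_t}{b_t}-\tfrac32|b_t|^2\Bigr)=\sum_t\Bigl(\sqrt3\ip{\xi_t}{b_t}+\tfrac32|b_t|^2\Bigr).
\]
The vector $b_t$ is a function of $(\Pi,\zeta,\xi_{<t})$. So Property~\ref{p:mean} gives $\E_Q\sum_t\ip{\xi_t}{b_t}\le\sqrt{2\kappa\En}$, and
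\begin{equation}\label{eq:ref}
2\KL(Q\|P^\circ)\le2\kappa+2\sqrt{6\kappa\En}+3\En=\bigl(\sqrt{2\kappa}+\sqrt{3\En}\bigr)^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: Forward means.}
For $j$ in block $t$, let $\mathcal F_j=\sigma(\Pi,\xi_{\le t},\zeta_{<j})$ and
\[
m_j=\E_Q[\zeta_j\mid\mathcal F_j]=\frac{\E_P[\zeta_j\phi(X_T)\mid\mathcal F_j]}{\E_P[\phi(X_T)\mid\mathcal F_j]},
\]
with $0/0=0$. Property~\ref{p:mean} gives $\sum_j\E_Q|m_j|^2\le2\kappa$.

By Eq.~\eqref{eq:state}, the run can be continued from $(\Pi,U_{\le t},W_{j-1})$ using only $\zeta_{\ge j}$ and $\xi_{>t}$. Under $P$ these last variables are independent of $\mathcal F_j$. Therefore
\begin{equation}\label{eq:markov}
m_j\text{ is a function of }(\Pi,U_{\le t},W_{j-1}).
\end{equation}
This is where we use that a gradient depends only on the current iterate.

\medskip\noindent\textbf{Step 4: Backward means.}
For $2\le i\le J$, let $\tilde\zeta_i=\sum_l(o_i)_l\zeta_l$, and put
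\[
\mathcal G_i=\sigma(\Pi,U,W_J,\tilde\zeta_{i+1},\dots,\tilde\zeta_J),\qquad\tilde m_i=\E_Q[\tilde\zeta_i\mid\mathcal G_i].
\]
Under $P^\circ$, the vector $\tilde\zeta_i$ is standard Gaussian and independent of $\mathcal G_i$. Applying Property~\ref{p:mean} in decreasing order of $i$ gives $\sum_i\E_Q|\tilde m_i|^2\le2\KL(Q\|P^\circ)$.

The vector $(\tau_1,\dots,\tau_l,0,\dots,0)$ is orthogonal to $o_2,\dots,o_l$, so it lies in the span of $\tau,o_{l+1},\dots,o_J$. Hence $W_l$ is $\mathcal G_i$-measurable for $l\ge i$. By Eq.~\eqref{eq:markov}, $m_j$ is $\mathcal G_i$-measurable for $j>i$. Also, $\tilde\zeta_i$ is $\mathcal F_j$-measurable for $j>i$. Conditioning first on $\mathcal F_j$ and then on $\mathcal G_i$ yields
\begin{equation}\label{eq:pair}
\E_Q\ip{\zeta_j}{\tilde\zeta_i}=\E_Q\ip{m_j}{\tilde\zeta_i}=\E_Q\ip{m_j}{\tilde m_i}\qquad(2\le i<j).
\end{equation}

\medskip\noindent\textbf{Step 5: Combining the bounds.}
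Row $j$ of $\Lambda$ is supported on $\{1,\dots,j-1\}$ and is orthogonal to $\tau$. It therefore equals $\sum_{2\le i<j}\tilde\Lambda_{ji}o_i^\top$, where $\|\tilde\Lambda\|=\|\Lambda\|$. By Eq.~\eqref{eq:pair}, Cauchy--Schwarz and Eq.~\eqref{eq:ref},
\[
|\E_Q\Gamma_\Lambda(\zeta)|=\Bigl|\E_Q\sum_{2\le i<j}\tilde\Lambda_{ji}\ip{m_j}{\tilde m_i}\Bigr|\le\|\Lambda\|\sqrt{2\kappa}\,\bigl(\sqrt{2\kappa}+\sqrt{3\En}\bigr).
\]
Since $\|\Lambda\|/r^2=c_0$, Eqs.~\eqref{eq:bZ} and~\eqref{eq:lift} finish the proof.\qed

\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

For distinct indices $i$ in block $s$ and $j$ in block $t$, Gaussian conditioning gives
\begin{equation}\label{eq:cond}
\E[\ip{\zeta_i}{\zeta_j}\mid Y]=\bigl(\ip{Y_s}{Y_t}-n\mathbf 1\{s=t\}\bigr)/k .
\end{equation}

\medskip\noindent\textbf{Part 1: Any optimizer.}
We first show that any symmetric $R$ with
\begin{equation}\label{eq:feasible}
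a_t^\top Ra_t=|a_t|^2\qquad(1\le t\le T)
\end{equation}
extends to a certificate. Take $k=2$ and $\eta_t=1$, and put $\Omega=M(I-R)M^\top$. Let $\mathbf 1_t$ be the indicator vector of $\{1,\dots,t\}$. Since $a_t=M^\top\mathbf 1_t$, Eq.~\eqref{eq:feasible} says that $\mathbf 1_t^\top\Omega\mathbf 1_t=0$. Subtracting consecutive equations gives $\Omega_{tt}+2\sum_{s<t}\Omega_{ts}=0$.

In row $2t$ of $\Lambda$, put $2\Omega_{tt}$ in column $2t-1$. For each $s<t$, put $2\Omega_{ts}$ in columns $2s-1$ and $2s$. Set all other entries of $\Lambda$ to zero. Every row sums to zero, and Eq.~\eqref{eq:cond} gives $\E[\Gamma_\Lambda(\zeta)\mid Y]=\Gamma_\Omega(Y)$. If $\Omega^{\rm abs}$ is the entrywise absolute value of $\Omega$, then
\begin{equation}\label{eq:abs}
\|\Lambda\|\le2\sqrt2\,\|\Omega^{\rm abs}\| .
\end{equation}

Now $R=\sum_tw_ta_ta_t^\top/|a_t|^2$ satisfies Eq.~\eqref{eq:feasible} exactly when $\Xi w=\mathbf 1$. For this $w$ we have $\|R\|_F^2=w^\top\Xi w=H(A)$.

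\medskip\noindent\textbf{Part 2: Plain SGD.}
Use the learning rates as the $\eta_t$, so that $M=I$. With $a_0=0$, let
\[
R=\sum_{t=1}^T\frac{a_ta_t^\top-a_{t-1}a_{t-1}^\top}{V_{t-1}+V_t}.
\]
Thus $R_{ij}=\eta_i\eta_j/(V_{t-1}+V_t)$ with $t=\max(i,j)$. The sum of $\eta_i^2\eta_j^2$ over the pairs with maximum $t$ is $V_t^2-V_{t-1}^2$. Hence $a_t^\top Ra_t=V_t=|a_t|^2$ and $\|R\|_F^2=\sum_t\eta_t^2/(V_{t-1}+V_t)$. Since $R$ lies in the span of the matrices $a_ta_t^\top$, it is the matrix from Part~1. This proves Eq.~\eqref{eq:H}.

For $z\in\R^T$, direct expansion gives
\begin{equation}\label{eq:IR}
z^\top(I-R)z=\sum_{t\ge2}\frac{2z_t\bigl(V_{t-1}z_t-\eta_t\sum_{s<t}\eta_sz_s\bigr)}{V_{t-1}+V_t}.
\end{equation}
The bracket is $\sqrt{V_{t-1}V_t}$ times the $t$-th Helmert coordinate of $z$ for the weights $\eta$. Since $2\sqrt{V_{t-1}V_t}\le V_{t-1}+V_t$, Cauchy--Schwarz gives $\|I-R\|\le1$. So $\|R\|\le2$.

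We now define $\Lambda$, using the basis~\eqref{eq:helmert} for $\tau$. Whenever $j$ and $j+1$ both lie in a block $t\ge2$, let row $j+1$ be $\omega_t\sqrt{v_{j-1}/v_j}\,o_j^\top$, where $\omega_t$ is defined by
\[
\frac{\omega_t}k\sum_{i=1}^{k-1}\frac1{V_{t-1}+i\eta_t^2/k}=\frac2{V_{t-1}+V_t}.
\]
All other rows are zero. The $k-1$ denominators on the left have average $(V_{t-1}+V_t)/2$, so Jensen's inequality gives $\omega_t\le k/(k-1)$. The rows are orthogonal to $\tau$ and to one another. Hence $\Lambda\tau=0$ and $\|\Lambda\|\le k/(k-1)$.

Let $j$ be the $i$-th index of block $t$, with $i<k$. Then $v_j=V_{t-1}+i\eta_t^2/k$ and $v_{j-1}-(i-1)\tau_j^2=V_{t-1}$. Eq.~\eqref{eq:cond} gives
\[
\E\bigl[\ip{\zeta_{j+1}}{v_{j-1}\zeta_j-\tau_jW_{j-1}}\mid Y\bigr]=\frac1k\Bigl(V_{t-1}(|Y_t|^2-n)-\eta_t\sum_{s<t}\eta_s\ip{Y_s}{Y_t}\Bigr).
\]
Multiply by $\omega_t/v_j$ and sum over $j$. By Eq.~\eqref{eq:IR}, the result is $\E[\Gamma_\Lambda(\zeta)\mid Y]=\Gamma_{I-R}(Y)$.

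\medskip\noindent\textbf{Part 3: Momentum.}
Multiplying $A$ by a scalar changes neither $R$ nor the cost in the construction of Part~1, so let $\eta=1$. Then $M_{ts}=\mathfrak m^{t-s}$ for $s\le t$, with $\|M\|\le(1-\mathfrak m)^{-1}$ and $\|M^{-1}\|\le1+\mathfrak m$. Put
\[
d_t=|a_t|^2-|a_{t-1}|^2=(1+\dots+\mathfrak m^{t-1})^2\le(1-\mathfrak m)^{-2}.
\]
Let $R'_{ij}=d_t/(2t-1)$ with $t=\max(i,j)$, and let $R=M^{-1}R'M^{-\top}$. Then $a_t^\top Ra_t=\mathbf 1_t^\top R'\mathbf 1_t=|a_t|^2$, so Part~1 applies.

The entries of $R'$ are nonnegative and at most $(1-\mathfrak m)^{-2}$ times those of the constant-rate matrix in Part~2. This gives $\|R\|\le2\chi^2$ and $\|R\|_F^2\le\chi^4H_T$. Finally, $\Omega=MM^\top-R'$ is a difference of entrywise nonnegative matrices, so $\|\Omega^{\rm abs}\|\le3(1-\mathfrak m)^{-2}$. Eq.~\eqref{eq:abs} gives $c_0\le9\sqrt2\,\chi^2$.\qed

\subsection{Proof of Theorem~\ref{thm:scale}}\label{app:scale}

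Take a certificate from Lemma~\ref{lem:cert}, with $k=10^4$ for plain SGD. The tabulated constants satisfy
\[
\bar H\ge\|R\|_F^2,\qquad c_1\ge1+\sqrt3\,c_0,\qquad c_2\ge2c_0+2\|R\| .
\]
For a general optimizer, define $c_1$ and $c_2$ by equality. Diagonalizing $R$ gives $\Gamma:=\Gamma_R(Z)=\sum_i\lambda_i(g_i^2-1)$, with $\max_i|\lambda_i|=\|R\|$ and variance $v^2=2n\|R\|_F^2$. Note that $v\rho\le\nu$. Assume $\rho>0$, and let $\theta(s)$, $0\le s\le\rho$, move from $\theta$ to $\theta'$ at unit speed.

\medskip\noindent\textbf{Part 1.}
Apply Properties~\ref{p:dv} and~\ref{p:lm} to multiples of $\pm\Gamma$, and optimize the multiple. This gives $|\E_Q\Gamma|\le v\sqrt{2\kappa}+2\|R\|\kappa$. With $L=v+c_1\sqrt\En$, Lemma~\ref{lem:key} yields
\begin{equation}\label{eq:transport}
|\E_QS|\le L\sqrt{2\kappa}+c_2\kappa .
\end{equation}

Let $\lambda>1$, and let $f$ be bounded and measurable. Put $p(s)=\lambda-s/\rho$ and $\Psi(s)=p(s)^{-1}\log\E_{P_{\theta(s)}}e^{p(s)f}$. Let $Q$ be the tilt at $\theta(s)$ by $\phi=e^{pf}$. Eqs.~\eqref{eq:score} and~\eqref{eq:transport} give
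\[
\Psi'(s)\le-\frac\kappa{\rho p^2}+\frac{L\sqrt{2\kappa}+c_2\kappa}p\le\frac{\rho L^2}{2(1-c_2\lambda\rho)},
\]
where the last step maximizes over $\kappa$ and uses $p\le\lambda$. Integrating,
\[
\frac1{\lambda-1}\log\E_{P_{\theta'}}e^{(\lambda-1)f}-\frac1\lambda\log\E_{P_\theta}e^{\lambda f}\le\frac{\rho^2L^2}{2(1-c_2\lambda\rho)}.
\]
By dominated convergence this also holds when $f$ is only bounded above.

The laws $P_\theta$ and $P_{\theta'}$ have positive densities. Take $e^f=\min\{dP_{\theta'}/dP_\theta,\,j\}$, for which $\E_{P_{\theta'}}e^{(\lambda-1)f}\ge\E_{P_\theta}e^{\lambda f}$. The left side above is then at least $\frac1{\lambda(\lambda-1)}\log\E_{P_\theta}e^{\lambda f}$. This tends to $D_\lambda(P_{\theta'}\|P_\theta)/\lambda$ as $j\to\infty$. The case $\lambda=1$ follows by letting $\lambda\downarrow1$.

\medskip\noindent\textbf{Part 2.}
Let $0\le\phi\le1$ be a test and $F(s)=\E_{P_{\theta(s)}}\phi$, with $F(0)\le\alpha$. We may assume $F>0$ and $\alpha+\gamma<1$. The tilt by $\phi$ has $\kappa\le\log(1/F)$. Both $F\sqrt{2\log(1/F)}$ and $F\log(1/F)$ are at most $1$, so Lemma~\ref{lem:key} gives
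\[
|\E[(S-\Gamma)\phi(X_T)]|\le c_1\sqrt\En+2c_0 .
\]

Gaussian integration by parts gives $\E[\Gamma f(\Gamma)]=\E[\Theta f'(\Gamma)]$ with $\Theta=2\sum_i\lambda_i^2g_i^2$. This variable has mean $v^2$ and variance $8\sum_i\lambda_i^4\le4\|R\|^2v^2$. Let $\varphi=\Phi'$. By Property~\ref{p:stein}, for either sign and every real $z$,
\[
\E(\pm\Gamma+vz)_+\le v\bigl(\varphi(z)+z\Phi(z)\bigr)+2\|R\| .
\]
Since $\pm\Gamma\phi\le(\pm\Gamma+vz)_+-vz\phi$, Eq.~\eqref{eq:score} gives
\[
F'\le v\varphi(z)-vz\bigl(F-\Phi(z)\bigr)+2\gamma/\rho\qquad\text{for every }z .
\]

Take $z(s)=\Phi^{-1}(\alpha+\gamma)+vs$ and $\Delta(s)=F(s)-\Phi(z(s))$. The last inequality becomes $(\Delta/\varphi(z))'\le2\gamma/(\rho\varphi(z))$. The function $1/\varphi$ is convex, so integration gives
\[
\frac{\Delta(\rho)-\gamma}{\varphi(z(\rho))}\le\frac{\Delta(0)+\gamma}{\varphi(z(0))}\le0 .
\]
Therefore $1-F(\rho)\ge G_{v\rho}(\alpha+\gamma)-\gamma\ge G_\nu(\alpha+\gamma)-\gamma$.\qed

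\subsection{Proof of Theorem~\ref{thm:guarantee}}\label{app:guarantee}

\noindent\textbf{Part 1.}
With a fixed normalizer, the final model is a post-processing of $T$ adaptive rounds of SGM. Thus $\M_K(D)(O)\le e^{\epsilon_0}\M_K(D')(O)+\delta_0$.

By Bernstein's inequality, all $T$ batches from $D'$ have size at most $\bar m$, except with probability $\delta_1$. Conditional on such batches, $\En\le T\bar m^2/\sigma^2$. Apply Theorem~\ref{thm:scale}(1), convert to an $(\epsilon_1,\delta_1)$ bound, and average over the batches. This gives $\M_K(D')(O)\le e^{\epsilon_1}\M_{K'}(D')(O)+2\delta_1$. The two inequalities prove one direction. The other direction passes through $\M_{K'}(D)$ in the same way.

\medskip\noindent\textbf{Part 2.}
Apply Theorem~\ref{thm:scale}(2) to $\M_K(D)$ and $\M_{K'}(D)$, conditional on the batches. Average using the convexity of $G_\nu$ and the bound $\E\,\En\le T(Nq+1)^2/\sigma^2$. This accounts for the first term of $\gamma$.

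Given the past and the sampled records of $D$, one round of SGM on $D'$ has chi-squared divergence at most $q^2(e^{1/\sigma^2}-1)$ from the same round on $D$. The chain rule gives
\begin{equation}\label{eq:sgm}
\KL\bigl(\M_{K'}(D')\,\|\,\M_{K'}(D)\bigr)\le Tq^2(e^{1/\sigma^2}-1).
\end{equation}
By Pinsker's inequality, changing the dataset changes the Type~II error by at most the second term of $\gamma$.\qed

\subsection{Proof of Lemma~\ref{lem:loss}}\label{app:loss}

Apply Property~\ref{p:alberti} on a large ball centered at the origin. Multiply the resulting function by a smooth cutoff that vanishes near the origin and near the boundary. Then add a smooth bump, supported near the origin, whose gradient at the origin is $u(0)$. We obtain a $C^1$ function on $\R^n$. Its gradient equals $u$ at $0$, and on the whole ball except for a set of arbitrarily small measure.

Since $A_{tt}\ne0$, the iterates $X_1,\dots,X_{T-1}$ in Eq.~\eqref{eq:attack} have densities for both values of $\theta$. They therefore stay in the ball and avoid the exceptional set with probability arbitrarily close to one. On that event, the run with the clipped gradient of the function coincides with the run with $u$. Undoing the scalar change of variables gives the loss.\qed

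\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

In Theorem~\ref{thm:guarantee}(2) with $\bar H=H(A)$, we have $\nu\to\nu_1\sqrt{H(A)}$ and $\gamma\to0$. This bounds the lower limit of the infimum. For the upper limit we construct a field.

Write $x=(x^{\rm c},x^{\rm r},y)$ with $y\in\R^m$ and $m=n-2$. Choose $p\in[-\frac12,\frac12]^T$ so that the numbers $z_0=0$ and $z_t=(Ap)_t$, $1\le t<T$, are distinct. This is possible because $A$ is invertible. Let $t(x)$ be the index of the $z_t$ nearest to $x^{\rm c}/\beta$. Put $w=\Xi^{-1}\mathbf 1$ and $\psi_t(y)=(|y|^2/|a_t|^2-m)/\sqrt{2m}$. With $t=t(x)$, define
\[
u(x)=\Bigl(p_{t+1},\ \frac{w_t\psi_t(y)}{\sqrt\beta\,A_{T,t+1}},\ 0\Bigr).
\]
The middle entry is truncated to $[-\frac12,\frac12]$, and is zero when $t=0$. Thus $|u|\le1$.

We have $\beta\to\infty$, and $e^\theta\pi_s\to1$ in probability. Induction on $t$ shows that $X_t^{\rm c}/\beta\to z_t$ in probability. Hence $t(X_t)=t$ for all $t<T$ with probability tending to one.

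The $y$-coordinates have no drift. By the central limit theorem, $(\psi_t(y_t))_{t=1}^T$ converges in law to $\mathcal N(0,\Xi)$ on $D$. On $D'$ it converges to $\mathcal N(-\nu_1\mathbf 1,\Xi)$, because $(e^{-2\rho}-1)\sqrt{m/2}\to-\nu_1$. In particular the truncation is inactive with probability tending to one, and
\[
\frac{X_T^{\rm r}}{\sqrt\beta}+w_T\psi_T(y_T)=\sum_{t=1}^Tw_t\psi_t(y_t)+o_P(1).
\]

The left side is a function of the final model. Since $w^\top\Xi w=w^\top\mathbf 1=H(A)$, it converges to $\mathcal N(0,H(A))$ on $D$ and to $\mathcal N(-\nu_1H(A),H(A))$ on $D'$. Threshold tests attain $G_{\nu_1\sqrt{H(A)}}$ in the limit. Lemma~\ref{lem:loss} replaces the field by a $C^1$ loss.\qed

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

By rescaling, take the learning rate to be $1$. Put $\ell=\log(NT)$, so that $Nq\ge\beta\ge c_*\ell$. We have $\rho\asymp1/N$ for EASGM and $\rho\asymp1/(Nq)$ for FEASGM at a jump. In both cases $\rho\le2/(Nq)$, which is small when $c_*$ is large.

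\medskip\noindent\textbf{Upper bound.}
Apply Theorem~\ref{thm:scale}(1) with $\lambda=1$, and average over the batches using the convexity of $\KL$. Combine this with Eq.~\eqref{eq:sgm} through the triangle inequality for $\Hel$. We obtain
\begin{equation}\label{eq:upper}
\Hel_*^2\lesssim\min\{1,\ \mu_0^2+\rho^2n\log T+\rho^2T\beta^2\}.
\end{equation}

\medskip\noindent\textbf{Separation.}
Say that a statistic has \emph{separation} $\Delta$ if its variances on $D$ and $D'$ are at most $s^2$ and its means differ by $\Delta s$. Center it at the midpoint of the means. Cauchy--Schwarz then gives $\Delta s\le\Hel\cdot s\sqrt{4+\Delta^2}$, so $\Hel^2\gtrsim\min\{1,\Delta^2\}$. By Chebyshev's inequality, the midpoint test has both errors at most $4/\Delta^2$.

We give three attacks. The last two are first described with time-dependent fields $u_t$, applied at $X_t$, on coordinates $(x^{\rm r},y)$.

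\medskip\noindent\textbf{Attack 1: The added record.}
Give $D$ zero loss and $d'$ a linear loss with gradient norm $C$. The corresponding coordinate of $X_T$ has means $0$ and $e^{-\rho}Tq/\sigma$, and variances at most $2T$. Hence $\Delta^2\gtrsim\mu_0^2$.

\medskip\noindent\textbf{Attack 2: Recording norms.}
Let $y\in\R^m$ with $m=n-2$. Put $t_0=\lceil\sqrt T\rceil$ and $L=\sum_{t_0\le t<T}1/t\asymp\log T$. Let $\psi_t$ be the sign of $|y_t|^2/t-\operatorname{med}(\chi_m^2)$. Use $u_t=(t_0\psi_t/(2t),0)$ for $t_0\le t<T$, and $u_t=0$ otherwise. Then
\[
\frac{2X_T^{\rm r}}{\beta t_0}=e^\theta\Bigl(\sum_{t_0\le t<T}\frac{\psi_t}t+\sum_{t_0\le t<T}\frac{(\pi_{t+1}-1)\psi_t}t+\frac2{\beta t_0}\sum_{t=1}^TZ_t^{\rm r}\Bigr).
\]
Property~\ref{p:geb} gives $\operatorname{Cov}(\psi_s,\psi_t)\le\sqrt{s/t}$ for $s\le t$. The first sum thus has variance at most $2\sum_tt^{-3/2}\sum_{s\le t}s^{-1/2}\le4L$. The other two terms are centered, with variances at most $L$ and $4$.

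On $D$ we have $\E\psi_t=0$. The median of $\chi^2_m$ is of order $m$ and lies in $[m-1,m]$. By Stirling's formula, the density is $\gtrsim m^{-1/2}$ on the interval of length $\sqrt m$ to its right. So on $D'$,
\[
-\E\psi_t=2\Pr\bigl[\operatorname{med}<\chi^2_m<e^{2\rho}\operatorname{med}\bigr]\gtrsim\min\{1,\rho\sqrt m\}.
\]
Hence $\Delta^2\gtrsim\log T\cdot\min\{1,\rho^2n\}$.

\medskip\noindent\textbf{Attack 3: Resetting coordinates.}
Let $y\in\R^m$ with $m=\min\{n-2,\lfloor\beta^2/100\rfloor\}$, and leave any remaining coordinates unused. Note that $m\le(Nq)^2$. We first ignore the norm constraint and use $u_t=(\psi_t,-y)/\beta$, with $\psi_t$ defined below. Writing $Z_t$ for the noise in the $y$-coordinates,
\[
y_t=\omega_ty_{t-1}+e^\theta Z_t,\qquad\omega_t=1-e^\theta\pi_t .
\]
Let $p_\theta=\E\omega_t^2=(1-e^\theta)^2+e^{2\theta}(1-q)/(Nq)$. Then $p_\theta\lesssim1/(Nq)$ and $p_{-\rho}\le p_0+\rho^2$. Binomial moments give $\E\omega_t^4\lesssim(Nq)^{-2}$. For $t\ge1$,
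\[
\E_\theta|y_t|^2=e^{2\theta}m\sum_{j=0}^{t-1}p_\theta^j=m\bigl(1+O(1/(Nq))\bigr).
\]

Set $\psi_t=(|y_t|^2-\E_0|y_t|^2)/\sqrt m$, so that $\psi_0=0$ and $\E_0\psi_t=0$. The derivative of $\sum_jp^j$ is at most $4$ on $[0,\frac12]$. For $t\ge1$ and large $c_*$ we therefore have
\[
-\E_{-\rho}\psi_t\ge\sqrt m\,(1-e^{-2\rho}-4\rho^2)\ge\rho\sqrt m,\qquad|\E_{-\rho}\psi_t|\lesssim1 .
\]

Minkowski's inequality in the recursion gives $\E|y_t|^4\lesssim m^2$. Moreover, $|y_t|^2-\E|y_t|^2=\sum_{s\le t}p_\theta^{t-s}d_s$, with martingale differences
\[
d_s=(\omega_s^2-p_\theta)|y_{s-1}|^2+2e^\theta\omega_s\ip{y_{s-1}}{Z_s}+e^{2\theta}(|Z_s|^2-m).
\]
They satisfy $\E d_s^2\lesssim m^2/(Nq)^2+m\lesssim m$. Hence $\E\psi_t^2\lesssim1$ and $\operatorname{Var}(\sum_{t<T}\psi_t)\lesssim T$ on both datasets. The final register is
\[
X_T^{\rm r}=e^\theta\Bigl(\sum_{t<T}\psi_t+\sum_{t<T}(\pi_{t+1}-1)\psi_t+\sum_{t=1}^TZ_t^{\rm r}\Bigr).
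\]
The last two sums are centered martingales with variance $O(T)$. Thus $\Delta^2\gtrsim\rho^2T\min\{n,\beta^2\}$.

\medskip\noindent\textbf{Enforcing the norm constraint.}
Binomial and Gaussian tail bounds and Property~\ref{p:lm} give an event of probability at least $1-(NT)^{-4}$ on which, for all $t$,
\[
|\omega_t|\lesssim\sqrt{\ell/(Nq)},\quad\bigl||Z_t|^2-m\bigr|\lesssim\sqrt{m\ell}+\ell,\quad|\ip{y_{t-1}}{Z_t}|\lesssim|y_{t-1}|\sqrt\ell,\quad|Z_t^{\rm c}|\lesssim\sqrt\ell .
\]
Here $Z^{\rm c}$ is the noise in the clock coordinate introduced below.

On this event $|\omega_t|\le\frac12$, so in Attack~3 we have $|y_t|\le2\sqrt m+O(\sqrt\ell)\le\beta/2$. Expanding $|y_t|^2$ by the recursion, and using $\sqrt m\le Nq$ and $\ell\le Nq$, gives $|\psi_t|\lesssim\ell$. Thus $|\psi_t|\le\beta/2$ for large $c_*$. Truncating $u_t$ to norm $\frac34$ therefore does not change the run on this event. The field in Attack~2 already has norm at most $\frac12$.

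\medskip\noindent\textbf{Removing the dependence on time.}
Let $t(x)$ be the integer nearest to $4x^{\rm c}/\beta$, and set $u_t=0$ for $t\notin[0,T-1]$. Define
\[
u(x)=\bigl(u^{\rm c}(x),\ u_{t(x)}(x^{\rm r},y)\bigr),\qquad u^{\rm c}(x)=\frac{t(x)+1}4-\frac{x^{\rm c}}\beta\in\Bigl[\frac18,\frac38\Bigr].
\]
Then $|u|\le1$. If $t(X_t)=t$, then
\[
4X_{t+1}^{\rm c}/\beta-(t+1)=-4\omega_{t+1}u^{\rm c}(X_t)+4e^\theta Z^{\rm c}_{t+1}/\beta .
\]
By the bounds on $\omega_{t+1}$ and $Z^{\rm c}_{t+1}$, this is less than $\frac12$ in absolute value for large $c_*$. So the clock is correct in every round of either attack, except with probability $(NT)^{-4}$.

Lemma~\ref{lem:loss} now gives time-independent $C^1$ losses whose final models are within total variation $2(NT)^{-4}$ of those analyzed. The Hellinger distances change by at most $4(NT)^{-2}$. This is negligible, since Attacks~2 and~3 give distances $\gtrsim1/N$ and $N\ge c_*$.

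\medskip\noindent\textbf{Conclusion.}
The best of the three attacks gives
\[
\Hel_*^2\gtrsim\min\bigl\{1,\ \mu_0^2+\rho^2n\log T+\rho^2T\min\{n,\beta^2\}\bigr\}.
\]
For EASGM, $\rho^2T\beta^2\asymp\mu_0^2$. For FEASGM at a jump, $\rho^2T\beta^2\asymp T/\sigma^2$. Comparing with Eq.~\eqref{eq:upper} proves the first two items. The midpoint test in Attack~3 proves the third, because $(NT)^{-4}\le\sigma^2/T$.\qed

\end{document}
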